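# A SHORT PROOF OF THE MITTER–TOLDALAGI LOCAL CONVERGENCE THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an elementary proof that the variable metric method which Mitter and Toldalagi derived from filtering theory converges locally, with any prescribed linear rate. As in their theorem, the Jacobian is Lipschitz continuous and nonsingular at the solution, and the initial errors and initial covariance are small. The proof uses no estimation theory: one completion of a square and one telescoping sum bound the error in the Jacobian estimate. Superlinear convergence follows in a few lines. For symmetric Jacobians, so does local linear convergence of the symmetrized and secant-corrected variants with full steps.

## 1. INTRODUCTION

Our aim is a short, self-contained proof of the main theorem (Theorem 5.3) of MITTER and TOLDALAGI [4].

A variable metric method for solving $g(x)=0$ replaces the Jacobian $G(x_k)$ in Newton's method by an estimate $\hat G_k$. Near a nonsingular solution $x^*$, it converges as long as $\hat G_k$ stays close to $G(x^*)$. In the method of [4], each update multiplies the error in $\hat G_k$ by a matrix whose norm may be large. The difficulty is to control the accumulated effect of these factors.

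In [4] the Jacobian is the drifting state of a linear system in $\mathbb R^{n^2}$. The correlated process and observation noises are enclosed in an ellipsoid by means of a support function, and Bertsekas's set-membership filter is applied. Convergence is then approached through an auxiliary matrix recursion and two lemmas, whose proofs are deferred. The closest earlier work is the thesis of THOMAS [5]. He proves local and superlinear convergence for related updates, also built on set bounds for $\hat G_k-G(x_k)$. We have not seen the proofs announced in [4], and our comparison with [5] rests on its abstract.

We dispense with the state model, the noise set, the filter theorem, the auxiliary recursion and the propagation of error sets. We compare $\hat G_k$ with the *fixed* matrix $G(x^*)$ and carry a single test vector *backwards* through the updates. The estimation error telescopes along these vectors, and the recursion for the covariance $P_k$ bounds their lengths. The whole proof consists of Sections 3 and 4 and the induction in Theorem 5.1.

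The tools are classical. The backward vector and the completed square come from the duality between estimation and control (KALMAN and BUCY [3]). The final induction follows the pattern of BROYDEN, DENNIS and MORÉ [1], and Corollary 5.2 verifies the condition of DENNIS and MORÉ [2]. No result from these papers is assumed.

## 2. STATEMENT OF THE ALGORITHM

We use the Euclidean norm and its operator norm, and a prime denotes transpose. Throughout, $g:\mathbb R^n\to\mathbb R^n$ is differentiable on an open convex neighborhood $D$ of $x^*$, with Jacobian $G$, and

$$g(x^*)=0,\qquad A:=G(x^*)\text{ is nonsingular},\qquad \|G(x)-G(y)\|\le L\|x-y\|\quad(x,y\in D).\tag{2.1}$$

The algorithm starts from $x_0$, $\hat G_0$ and $P_0=\sigma^2I$, and takes the steps

$$x_{k+1}=x_k+s_k,\qquad s_k=-H_kg(x_k),\qquad H_k=\hat G_k^{-1}.\tag{2.2}$$

It stops if $s_k=0$. Otherwise, with

$$t_k=\|s_k\|,\qquad z_k=g(x_{k+1})-g(x_k),\qquad h_k=(P_k+\tfrac12t_kI)s_k,$$

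it sets

$$\hat G_{k+1}=\hat G_k+\frac{(z_k-\hat G_ks_k)h_k'}{s_k'P_ks_k+at_k^3},\tag{2.3}$$

$$P_{k+1}=(1+t_k)\Big(P_k+t_kI-\frac{h_kh_k'}{s_k'P_ks_k+bt_k^3}\Big).\tag{2.4}$$

Here $a,b$ are any constants with $\frac13\le a\le b\le\frac12$.

We allow this range because the denominators in [4] vary. Its formulas (2.20)–(2.21) have $a=b=\frac12$, while its formulas (2.24), (2.25) and (5.4) have $a=\frac13$. The first group also carries a factor $L^2$, which disappears when $P_k$ is replaced by $P_k/L^2$. This only rescales $\sigma$ and the constant $\gamma$ below. The second group is already written without that factor. For completeness, the Appendix covers the reading in which the factor is kept in the recursion for $P_k$ alone. Finally, [4, (2.23)] is the Sherman–Morrison formula for $\hat G_{k+1}^{-1}$, apart from a misprinted sign, and we shall not need it.

## 3. BOUNDS ON THE BACKWARD RECURSION

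Let $s_0,\dots,s_{k-1}$ be any nonzero steps. Given a unit vector $u_k$, define $u_{k-1},\dots,u_0$ by

$$u_j=u_{j+1}-\lambda_js_j,\qquad \lambda_j=\frac{h_j'u_{j+1}}{s_j'P_js_j+at_j^3}.\tag{3.1}$$

Consider one step, and suppose $P_j\ge0$. Drop the index $j$, and write $u$ for $u_{j+1}$ and $v=u-\lambda s$ for $u_j$. Since $b\ge a$, (2.4) gives

$$\begin{aligned}
\frac{u'P_{j+1}u}{1+t}&\ge u'Pu+t\|u\|^2-2\lambda h'u+\lambda^2(s'Ps+at^3)\\
&=v'Pv+t\big(u'v+a\|u-v\|^2\big).
\end{aligned}$$

Now $a\ge\frac13$, and $u'v+\frac13\|u-v\|^2=\frac16\big(\|u\|^2+\|v\|^2+\|u+v\|^2\big)$. Hence

$$u_{j+1}'P_{j+1}u_{j+1}\ \ge\ u_j'P_ju_j+\tfrac16t_j\big(\|u_j\|^2+\|u_{j+1}\|^2\big).\tag{3.2}$$

This calculation is valid for every vector $u$. By induction, therefore, every $P_j$ is positive semidefinite and all denominators are positive. Omitting the subtracted term in (2.4) gives $P_{j+1}\le e^{t_j}(P_j+t_jI)$. Iterating this bound and summing (3.2), we obtain:

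**Proposition 1.** *For any nonzero steps and any unit vector $u_k$, with $T=\sum_{j<k}t_j$,*

$$\sigma^2\|u_0\|^2+\frac16\sum_{j<k}t_j\big(\|u_j\|^2+\|u_{j+1}\|^2\big)\ \le\ u_k'P_ku_k\ \le\ e^T(\sigma^2+T).\tag{3.3}$$

## 4. BOUND ON THE ESTIMATION ERROR

Write $E_j=\hat G_j-A$ and $\rho_j=\|x_j-x^*\|$. Let the closed ball of radius $\delta$ about $x^*$ lie in $D$, and suppose that

$$\rho_0\le\delta,\qquad\|\hat G_0-G(x_0)\|\le\gamma\sigma,\qquad0\le\sigma\le\varepsilon,\tag{4.1}$$

$$\rho_{j+1}\le\tfrac12\rho_j\qquad(j<k).\tag{4.2}$$

Then $\frac12\rho_j\le t_j\le\frac32\rho_j$ for $j<k$, so $T\le3\delta$. Moreover,

$$z_j=(A+F_j)s_j,\qquad F_j=\int_0^1\big(G(x_j+\theta s_j)-A\big)\,d\theta,\qquad\|F_j\|\le L\rho_j\le2Lt_j.$$

Subtract $A$ from (2.3) and apply the result to $u_{j+1}$. Since $z_j-\hat G_js_j=(F_j-E_j)s_j$ and $\lambda_js_j=u_{j+1}-u_j$, we get

$$E_{j+1}u_{j+1}=E_ju_j+F_j(u_{j+1}-u_j).$$

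Let $k\ge1$ and sum over $j<k$. As $\|E_0\|\le\gamma\sigma+L\rho_0\le\gamma\sigma+2Lt_0$,

$$\|E_ku_k\|\le\gamma\sigma\|u_0\|+4L\sum_{j<k}t_j\big(\|u_j\|+\|u_{j+1}\|\big).$$

By the Cauchy–Schwarz inequality, the square of the right side is at most $\gamma^2+192L^2T$ times the left side of (3.3). This proves:

**Proposition 2.** *Let $k\ge1$, and let (2.3)–(2.4) be run along any nonzero steps satisfying (4.1)–(4.2). Then for every unit vector $u$,*

$$\|E_ku\|^2\le c\,u'P_ku\le\eta^2,\qquad\text{where}\quad c=\gamma^2+576L^2\delta,\quad\eta^2=c\,e^{3\delta}(\varepsilon^2+3\delta).\tag{4.3}$$

The bound $\|E_k\|\le\eta$ also holds for $k=0$, because $(\gamma\varepsilon+L\delta)^2\le(\gamma^2+L^2\delta)(\varepsilon^2+\delta)$. The number $\eta$ is independent of $k$ and tends to $0$ as $\delta,\varepsilon\to0$.

## 5. CONVERGENCE OF THE ALGORITHM

**Theorem 5.1** ([4, Theorem 5.3]). *Assume (2.1). For every $\gamma\ge0$ and $r\in(0,1]$ there are $\delta,\varepsilon>0$ with the following property. If*

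$$\|x_0-x^*\|\le\delta,\qquad\|\hat G_0-G(x_0)\|\le\gamma\sigma,\qquad\sigma\in[0,\varepsilon],$$

*then the iteration (2.2)–(2.4) is well defined, it stops at $x^*$ or converges to $x^*$, and*

$$\|x_{k+1}-x^*\|\le r\|x_k-x^*\|\quad\text{for all }k.\tag{5.1}$$

*The sequences $\|\hat G_k\|$ and $\|H_k\|$ are uniformly bounded.*

*Proof.* We may assume $r\le\frac12$. Put $m=1/\|A^{-1}\|$. Choose $\delta,\varepsilon>0$ so that the closed $\delta$-ball about $x^*$ lies in $D$ and $\eta+L\delta\le rm/2$.

Suppose the iteration has reached $x_k$, with (5.1) valid at all earlier steps. By Section 4, $\|E_k\|\le\eta\le m/2$. Thus $\hat G_k$ is invertible, $\|H_k\|\le2/m$ and $\|\hat G_k\|\le\|A\|+m/2$.

By (2.1), the remainder $R_k=g(x_k)-A(x_k-x^*)$ has norm at most $L\rho_k^2$. By (2.2),

$$A(x_{k+1}-x^*)=-E_ks_k-R_k.\tag{5.2}$$

Therefore $m\rho_{k+1}\le\eta(\rho_k+\rho_{k+1})+L\delta\rho_k$, that is,

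$$\rho_{k+1}\le\frac{\eta+L\delta}{m-\eta}\,\rho_k\le r\rho_k.$$

If $s_k=0$, this forces $x_k=x^*$. Otherwise the induction continues. ∎

In [4] the ratio in (5.1) is printed as $\gamma$, and the range of $r$ as $[0,1]$. Theorem 5.1 gives every positive ratio, so it covers both. Ratio zero is impossible: for $g(x)=x+x^2$ and $\hat G_0=G(x_0)$, one has $x_1=x_0^2/(1+2x_0)$.

Two further results come at little cost. The superlinear convergence in the first is stated without proof in [4].

**Corollary 5.2.** *With $\delta,\varepsilon$ as chosen above, if the iteration of Theorem 5.1 does not stop, then $\sum_k(\rho_{k+1}/\rho_k)^2<\infty$. In particular, the convergence is superlinear.*

*Proof.* Put $p_k=s_k'P_ks_k/t_k^2$. Since $b\le\frac12$, the matrix subtracted in (2.4) has trace at least

$$\|h_k\|^2/(s_k'h_k)\ge s_k'h_k/t_k^2\ge p_k.$$

Taking traces in (2.4) gives

$$p_k\le\operatorname{tr}P_k-\operatorname{tr}P_{k+1}+t_k(n+\operatorname{tr}P_{k+1}).$$

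The $P_k$ are bounded by (3.3), and $\sum t_k\le3\delta$, so $\sum p_k<\infty$. For $k\ge1$, (5.2) and (4.3) give

$$m\,\rho_{k+1}/\rho_k\le\tfrac32\sqrt{c\,p_k}+L\rho_k,$$

and the right side is square summable. ∎

The second result concerns the modified estimates of [4, Section 5]. We keep the recursions (2.3)–(2.4), but take full steps $s_k=-K_kg(x_k)$, where $K_k$ is one of the following:

(i) the symmetric part $H_k^s$ of $H_k$;

(ii) the matrix nearest to $H_k^s$ in the Frobenius norm among all matrices $X$, or all symmetric $X$, with $Xz_{k-1}=s_{k-1}$ (and $K_0=H_0^s$).

Convergence is asserted in [4] for (i) and left open for (ii). We do not treat the dog-leg step rule also proposed there.

**Corollary 5.3.** *If (2.1) holds and $G$ is symmetric on $D$, then Theorem 5.1 holds for the full-step iterations (i) and (ii), and the $K_k$ are uniformly bounded.*

*Proof.* We use the same induction. Proposition 2 does not depend on how the steps were chosen, so $\|E_k\|\le\eta$.

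Let $J=A+F_{k-1}$, or $J=A$ if $k=0$. This matrix is symmetric and within $L\delta$ of $A$, hence invertible for small $\delta$. For $k\ge1$ it satisfies $J^{-1}z_{k-1}=s_{k-1}$. Both modifications are thus orthogonal projections onto affine sets containing $J^{-1}$, and so

$$\|K_k-J^{-1}\|_F\le\|H_k-J^{-1}\|_F.$$

It follows that $\|K_k-A^{-1}\|$ has a bound, independent of $k$, which tends to $0$ as $\delta,\varepsilon\to0$. Since

$$x_{k+1}-x^*=(A^{-1}-K_k)A(x_k-x^*)-K_kR_k,$$

one sufficiently small choice of $\delta,\varepsilon$ gives (5.1) at every step. ∎

## APPENDIX. UNEQUAL SCALING OF THE TWO UPDATES

This appendix is needed only if the factor $L^2$ is kept in [4, (2.20)] but omitted from [4, (2.24)–(2.25)]. After rescaling $P_k$, the recursion (2.4) is unchanged. So $P_j\ge0$ still holds, and $P_j\ge\frac16t_{j-1}I$ for $j\ge1$ by (3.2). In (2.3) and (3.1), however, the row vector $h'/(s'Ps+at^3)$ becomes

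$$\frac{s'(P+\frac12\kappa tI)}{s'Ps+\frac13\kappa t^3},\qquad\kappa=L^{-2}.$$

We show that this changes only the constant $c$.

Use the one-step notation of Section 3, and put $N=\|u\|^2+\|v\|^2$, $\Delta=s'Ps+bt^3$ and $C=2(1+\kappa)^2$. Completing the square now leaves a remainder:

$$u'P_{j+1}u\ge v'Pv+\tfrac16tN-\xi^2/\Delta,$$

where

$$\xi=\lambda\Delta-h'u=t\,s'\big[\tfrac12(\kappa-1)u+(b-\tfrac13\kappa)(u-v)\big],\qquad\xi^2\le Ct^4N.$$

In the induction of Theorem 5.1 we may assume $r\le1/(216C)$.

For $1\le j<k$, the induction hypothesis gives $t_j\le3rt_{j-1}$. Hence $\Delta\ge t^3/(18r)$ and $\xi^2/\Delta\le tN/12$. Thus (3.2) holds with $\frac1{12}$ in place of $\frac16$.

For $j=0$, we have $P=\sigma^2I$, so $v=(I-\theta ss'/t^2)u$ with $1\le\theta\le\frac32$. Hence $\|v\|\le\|u\|$. As $\Delta\ge t^3/3$, we get $\xi^2/\Delta\le6Ct\|u\|^2\le36C\,u'P_1u$.

Summing, the left side of (3.3) is at most

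$$(1+36C)\,u_1'P_1u_1+2\big(u_k'P_ku_k-u_1'P_1u_1\big)\le(1+36C)\,u_k'P_ku_k.$$

The arguments of Sections 4 and 5 now apply with $c$ multiplied by $1+36C$.
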